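# BERRY'S CONJECTURE DOES NOT EXTEND TO A SLIGHTLY UNCERTAIN HORIZON

Claude

*Autonomous unpublished manuscript*

The success probabilities ρ and λ of two Bernoulli arms have independent priors proportional to $\rho^{r_0}(1-\rho)^{r_0'}d\mu(\rho)$ and $\lambda^{l_0}(1-\lambda)^{l_0'}d\mu(\lambda)$, with μ arbitrary. Berry conjectured that, when the number of observations is fixed, an arm with no more initial information and no smaller mean is an optimal first choice. We show that this statement becomes false when the number of observations is uncertain, however slightly. For all large $n$ we give an example in which the horizon is $n$ with probability $1-O(1/n)$ and 101 otherwise, and the arm with more information and a strictly smaller mean is the only optimal first choice. More generally, every horizon with a regular discount sequence and a large mean $n$, including the geometric, is within total variation distance $O(1/n)$ of a horizon for which the statement fails. The measure μ depends on $n$, and may have four atoms or a positive polynomial density. The differences $l_0-r_0$ and $l_0'-r_0'$ are small positive real numbers. The conjecture for an exactly known horizon is not decided here.

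*Key words and phrases.* Bernoulli two-armed bandit, random horizon, discount sequence, expected advantage.

**1. Introduction.** We use the notation of Berry [2] and Joshi [8]. The right and left arms have independent priors

$$dR(\rho)=C_R\,\rho^{r_0}(1-\rho)^{r_0'}\,d\mu(\rho),\qquad dL(\lambda)=C_L\,\lambda^{l_0}(1-\lambda)^{l_0'}\,d\mu(\lambda).\tag{1}$$

Here μ is a measure on $[0,1]$, the exponents are real, and $0^0=1$. The sums $r_0+r_0'$ and $l_0+l_0'$ measure the initial information about the arms.

The number of observations, or *horizon*, is a positive integer $N$ with finite mean, independent of the arms. Only its distribution is known. Maximizing the expected number of successes is then the bandit problem with the nonincreasing discount sequence $P(N>t)$, $t\ge0$. Let $\Delta_N(R,L)$ be the best expected number of successes when the first observation is on the right, minus the best when it is on the left. We study the following statement.

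STATEMENT B. *If $r_0+r_0'\le l_0+l_0'$ and $E(\rho\mid R)\ge E(\lambda\mid L)$, then $\Delta_N(R,L)\ge0$.*

For constant $N$ this is Berry's Conjecture B ([2], page 892). Joshi [8] published a proof, but the conjecture is regarded as unresolved; see Yao [9, Remark 2], who refers to [4, Section 7.3], and Section 4 below.

For geometric $N$ an arm of largest index is optimal [6]. The required ordering of the indices at equal means is due to Gittins and Wang [7] for beta priors, and follows for general μ from Yu [10, Corollary 3].

Some related comparisons hold for every discount sequence. If the means agree and $dL/dR$ is log-concave, then replacing an arm with prior $L$ by one with prior $R$ cannot lower the value of a bandit [10, Theorem 3]. Also, the future posterior means of the less informed arm are larger in convex order [1]. These results suggest that Statement B should not depend on the form of the horizon. Yu [10, Section 8] raises such a question for conjugate priors.

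We show that for general μ no such extension is possible (Theorem 3.1 and its corollaries). Starting from a constant or geometric horizon with large mean $n$, a change of $O(1/n)$ in its distribution is enough to make Statement B false. Section 2 treats an auxiliary problem, obtained by concentrating nearly all the prior mass at one point. Section 3 transfers the result to the priors (1).

**2. An auxiliary problem.** The *record* of an arm is a word $x$ in the letters $S$ and $F$. Its length is $|x|$, and the empty word is $\varnothing$. If $x$ has $s$ successes and $f$ failures, put

$$p(x)=(2/5)^s(3/5)^f,\qquad d(x)=11+s-f,$$

$$g(x)=2^s3^{-f},\qquad b(x)=2^{-s}(4/3)^f,\qquad z(x)=(5/3)^f\,1\{s=0\}.$$

Thus $g$, $b$, $z$ are the likelihood ratios of the success probabilities $4/5$, $1/5$, $0$ with respect to $2/5$. With $\kappa=\frac95\,4^{-11}$ we have

$$b=4^{11-d}g,\qquad \kappa b=\tfrac95\,4^{-d}g.\tag{2}$$

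Unless a subscript on $P$ or $E$ indicates another success probability, records are extended by independent letters with success probability $2/5$. We write $x_i$ for $x$ extended by $i$ letters, and $Q\phi(x)=\frac25\phi(xS)+\frac35\phi(xF)$. The functions $g,b,z$ are fixed by $Q$. If $X$ depends only on $x_i$ and the letters of the other arm, then

$$E[Xg(x_i)]=g(x)E_{4/5}X,\qquad E[Xb(x_i)]=b(x)E_{1/5}X,\tag{3}$$

where the law of the other arm is unchanged.

For a word with $d=d(x)\ge1$, let σ be the first $i$ with $d(x_i)=0$. The standard formulas for simple random walk give

$$E\sigma=5d,\qquad E_{1/5}\sigma=\tfrac53d,\qquad E_{1/5}\sigma^2\le Cd^2,\qquad P_{4/5}(\sigma=\infty)=1-4^{-d}.\tag{4}$$

Throughout, $C$ denotes an absolute constant that may change from line to line. Starting from the empty word, there is an absolute $\chi<1$ with

$$P(\sigma\ge i)\le C\chi^i,\qquad P_{1/5}(\sigma\ge i)\le C\chi^i.\tag{5}$$

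For a horizon $T$ write

$$a_t=P(T>t),\qquad q_t=a_t-a_{t+1},\qquad \gamma_t=\sum_{s\ge t}a_s,\qquad a_\infty=\gamma_\infty=0.$$

An absolute integer $K\ge111$ will be chosen in the proof of Theorem 2.1. In this section we assume the following.

ASSUMPTION 2.1. The horizon $T$ is bounded and $T\ge K$. For a real number $n\ge1$, we have $\gamma_0\ge n-1$ and $\gamma_t\le na_t$ for all $t$.

It follows that

$$n-1-t\le\gamma_t\le na_t,\qquad 1-a_t\le (t+1)/n,\qquad nq_t\le t+2.\tag{6}$$

For $\eta>0$ put $G=3^\eta$ and $\beta=(3/4)^\eta$. We take η so small that

$$G<2,\qquad G<4\beta,\qquad \frac{G-\beta}{1-\beta}<\frac35\Big(\frac54\Big)^{10}.\tag{7}$$

This is possible because the last fraction on the left tends to $\log4/\log(4/3)<5$ as $\eta\to0$, while the right side exceeds $5$. For $\zeta\in[1-\beta,1]$ define

$$h=\kappa(\beta b+\zeta z),\qquad Z_R=Gg-nh,\qquad Z_L=g-n\kappa b.\tag{8}$$

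Finally put

$$M=2^{50},\qquad c=M/\kappa,\qquad w_t=a_t+\frac cn\,1\{t\le100\}.\tag{9}$$

A state of the *auxiliary problem* is a pair of records $(x,y)$, and we always write $t=|x|+|y|$. An observation on the right pays $w_tZ_R(x)$ and extends $x$. An observation on the left pays $w_tZ_L(y)$ and extends $y$.

Let $J(\pi)$ be the expected total payment of a strategy π from a given state, and let $D(x,y)$ be the advantage of beginning on the right. Write $D^+=\max(D,0)$ and $D^-=\min(D,0)$. Comparing each first choice with the strategy that observes the other arm next gives

$$D(x,y)=(w_t-w_{t+1})[Z_R(x)-Z_L(y)]+\sum_\xi p(\xi)D^+(x\xi,y)+\sum_\xi p(\xi)D^-(x,y\xi),\tag{10}$$

where ξ ranges over $S,F$. This is Berry's recursion [2, (3.7)], in the discounted form given in [10, (7)–(9)].

A *tree* is a nonempty set of words closed under taking prefixes. Let $\mathscr X,\mathscr Y$ be trees and φ a function of finite support. Denote by $[\phi;\mathscr X,\mathscr Y]$ the unique function $U$ of finite support on $\mathscr X\times\mathscr Y$ satisfying

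$$U(x,y)=\phi(x,y)+\sum_{\xi:\,x\xi\in\mathscr X}p(\xi)U^+(x\xi,y)+\sum_{\xi:\,y\xi\in\mathscr Y}p(\xi)U^-(x,y\xi).\tag{11}$$

LEMMA 2.1. (i) *The function $[\phi;\mathscr X,\mathscr Y]$ is nondecreasing in φ and in $\mathscr X$, and nonincreasing in $\mathscr Y$.*

(ii) *If $\phi(x,y)=-\phi(y,x)$, then $[\phi;\mathscr X,\mathscr X]$ has the same antisymmetry.*

(iii) *If $\psi\ge0$ has finite support, then*

$$[\phi+\psi;\mathscr X,\mathscr Y](\varnothing,\varnothing)\le[\phi;\mathscr X,\mathscr Y](\varnothing,\varnothing)+\|\psi\|,\qquad \|\psi\|=\sum_{\mathscr X\times\mathscr Y}p(x)p(y)\psi(x,y).$$

PROOF. Parts (i) and (ii) follow by backward induction on $t$.

For (iii), let $U_1$ and $U_0$ be the two solutions and $V=U_1-U_0$. At each state there is $\alpha\in[0,1]$ such that $U_1^+-U_0^+=\alpha V$ and $U_1^--U_0^-=(1-\alpha)V$. Subtracting the two equations (11) and iterating gives

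$$V(\varnothing,\varnothing)=\sum p(x)p(y)W(x,y)\psi(x,y).$$

Here $W(\varnothing,\varnothing)=1$, and at every other state

$$W(x,y)=\alpha(x,y)W(\bar x,y)+[1-\alpha(x,y)]W(x,\bar y).$$

The bar deletes the last letter, and a term is omitted if there is no letter to delete. By induction $0\le W\le1$. This proves Lemma 2.1.

Let $\mathscr B$ be the tree of words all of whose prefixes have $d\ge1$. Let $\mathscr A$ consist of the words in $\mathscr B$ that do not begin with $F^{10}$. Call $x$ an *exit word* if $x\notin\mathscr A$ and $\bar x\in\mathscr A$. An exit word either has $d(x)=0$ or equals $F^{10}$.

*Note* 2.1. The following picture is not used in the proofs. The trees $\mathscr A$ and $\mathscr B$ contain the records at which the right and left arms are worth exploring against an arm known to have success probability $2/5$. A small extra mass at zero makes the right arm not worth exploring after ten initial failures. This loss of a branch has an effect that stays bounded away from zero as $\eta\to0$, provided $n\to\infty$ first. The other differences between the arms disappear in that limit.

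LEMMA 2.2. *Let $x$ be an exit word and $y\in\mathscr B$.*

(i) $D^+(x,y)\le C(1+t)^2[b(x)+b(y)]$.

(ii) *For fixed $x,y,\eta$, we have $D(x,y)<0$ for all sufficiently large $n$, uniformly in $T$ and ζ.*

PROOF. The second term of $w_t$ in (9) affects only the finitely many states with $t\le100$. At those states it changes $D$ by at most $C$, because $|Z_R|,|Z_L|\le Cn$ on words of length at most 100. We may therefore take $w_t=a_t$, provided that in (ii) we prove $D(x,y)\to-\infty$.

(i) Regard the future letters of both arms as drawn in advance. Let π be optimal from $(x,y)$ among strategies beginning on the right, and let σ be the stopping time in (4) for $y$. Define $\pi'$ to take σ observations on the left and then follow π, skipping the observations already made. This is an interchange of the kind used in [6]. Since $\pi'$ begins on the left, $D(x,y)\le J(\pi)-J(\pi')$.

Let $\nu_i$ and $\tau_j$ be the total lengths of the two records at the moments when π extends $x_i$ and $y_j$, respectively. They are infinite if the extension never occurs. Under $\pi'$, the time $\nu_i$ becomes $\nu_i'=\max(\nu_i,t+i+\sigma)$. The time $\tau_j$ becomes $t+j$ if $j<\sigma$ and is otherwise unchanged. With $v_j=a_{t+j}-a_{\tau_j}\ge0$, we get

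$$J(\pi)-J(\pi')=E\sum_i(a_{\nu_i}-a_{\nu_i'})Z_R(x_i)+E\sum_{j<\sigma}v_j[n\kappa b(y_j)-g(y_j)].\tag{12}$$

In the first sum, $0\le a_{\nu_i}-a_{\nu_i'}\le a_{t+i}-a_{t+i+\sigma}$. These upper bounds are independent of the right arm and add up to at most σ. Since $Z_R\le2g$, the first term of (12) is at most $2g(x)E\sigma=10\,d(y)g(x)$.

For the second term, (6) gives, for every $j$,

$$\sum_{l\ge j}v_l\ge\gamma_{t+j}-\gamma_{\tau_j}\ge n(1-a_{\tau_j})-(t+j+1)\ge nv_j-(t+j+1).$$

Put $m_{-1}=0$ and $m_j=\max_{l\le j}[nv_l-(t+l+1)]^+$. The sequence $m_j$ is nondecreasing, and

$$m_\infty\le\sum_lv_l,\qquad nv_j\le m_j+t+j+1.\tag{13}$$

Both $v_j$ and $m_j$ are determined by $y_j$ and the letters of the right arm. By (3), (4) and (13),

$$E\sum_{j<\sigma}v_jg(y_j)\ge g(y)E_{4/5}[m_\infty;\sigma=\infty]=E\sum_{j<\sigma}(m_j-m_{j-1})(1-4^{-d(y_j)})g(y_j).\tag{14}$$

Writing $m_j$ as the sum of its increments and using (2)–(4), we also have

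$$E\sum_{j<\sigma}m_j\kappa b(y_j)=E\sum_{j<\sigma}(m_j-m_{j-1})\,3d(y_j)4^{-d(y_j)}g(y_j).\tag{15}$$

Since $3d\le4^d-1$ for integers $d\ge1$, the right side of (15) is at most that of (14). By (13), the second term of (12) is therefore at most

$$\kappa E\sum_{j<\sigma}(t+j+1)b(y_j)\le\kappa b(y)E_{1/5}[\sigma(t+\sigma)].$$

Now $d(y)\le11+t$, and $g(x)\le b(x)$ for an exit word. Hence

$$J(\pi)-J(\pi')\le C(1+t)^2[b(x)+b(y)],\tag{16}$$

which proves (i).

(ii) We show that $\pi'$ can be improved by an amount of order $n$. Define a function on words by

$$u=g\,4^{-d}[G(4^d-1)-3\beta d]\quad\text{if }d\ge1,\qquad u=0\quad\text{if }d\le0.$$

Then $0\le u\le Gg$. Direct substitution, using (2), gives

$$Qu-\beta\kappa b=\begin{cases}u,&d\ge1,\\ \frac35(G-4\beta)g,&d=0,\\ -\beta\kappa b,&d<0.\end{cases}\tag{17}$$

Let $h_0\le h$ be the function $h$ with $\zeta=1-\beta$. By (7) and (17), $Qu\le u+h_0$ everywhere. Moreover

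$$\omega=h_0(x)-Qu(x)>0.\tag{18}$$

For $d(x)=0$ this follows from (17) and (7). For $x=F^{10}$ it follows from (7), because in that case

$$\omega=(1-\beta)\kappa z(x)-u(x)=\tfrac34\,3^{-10}\Big[\tfrac35\big(\tfrac54\big)^{10}(1-\beta)-(G-\beta)\Big].$$

Under $P_{4/5}$ we have $d(x_i)\to\infty$, and so $u(x_i)/g(x_i)\to G$. By (3) and bounded convergence we can fix $I\ge1$ with

$$E[Gg(x_I)-u(x_I)]\le\omega/8.\tag{19}$$

Let $H(x',y')=(\sqrt{b(x')}+\sqrt{z(x')})\sqrt{b(y')}$. Since $g(SF)=b(SF)=2/3$, we can fix a word $\hat y=y(SF)^kF^{d(y)}$, with $k$ large, such that

$$g(\hat y)\le\omega/8,\qquad 50\kappa H(x,\hat y)\le\omega/8.\tag{20}$$

With a probability $\hat p>0$ not depending on $n$, $T$ or ζ, the strategy $\pi'$ reaches $(x,\hat y)$ and then observes the right arm.

Consider any strategy from $(x,\hat y)$ that begins on the right. Its expected payment from the left arm is at most $\gamma_0g(\hat y)\le n\omega/8$. Let $\alpha_i$ be the weight $a_s$ of the observation that extends $x_i$, or zero if there is none. The $\alpha_i$ are nonincreasing, and $\alpha_i$ is determined by $x_i$ and the letters of the left arm. By (6), $\sum_{i\ge I}\alpha_i\le n\alpha_I$. Thus, by (3), the expected payment from the right arm is at most

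$$2Ig(x)+nE\Big[\alpha_IGg(x_I)-\sum_{i<I}\alpha_ih_0(x_i)\Big].\tag{21}$$

We have $E[\alpha_{i+1}u(x_{i+1})]\le E[\alpha_iQu(x_i)]$. Using $Qu\le u+h_0$ for $i\ge1$ and (18) for $i=0$, we obtain

$$E\Big[\alpha_Iu(x_I)-\sum_{i<I}\alpha_ih_0(x_i)\Big]\le-\alpha_0\omega.\tag{22}$$

By (6), $\alpha_0=a_{|x|+|\hat y|}$ tends to 1 uniformly in $T$. It follows from (19), (21) and (22) that, for large $n$, the strategy earns at most $-n\omega/2$ in total.

Now consider instead the myopic strategy from $(x,\hat y)$, as in Feldman [5], that at $(x',y')$ observes the right arm exactly when $h(x')<\kappa b(y')$. Each of its payments is at least

$$-n\min\{h(x'),\kappa b(y')\}\ge-n\kappa H(x',y').$$

We have $Q\sqrt b=\frac{\sqrt2+\sqrt{12}}5\sqrt b$ and $Q\sqrt z=\sqrt{3/5}\,\sqrt z$. So each observation multiplies the expectation of $H$ by at most $0.98$. By (20), this strategy earns at least $-n\omega/8$.

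Changing $\pi'$ at $(x,\hat y)$ therefore gains at least $3\hat p\,\omega n/8$. Together with (16), this gives $D(x,y)\to-\infty$ uniformly in $T$ and ζ. This proves Lemma 2.2.

We next remove all differences between the arms except the difference between their trees. Put

$$\phi_0(x,y)=q_t[g(x)-g(y)]+M\,1\{t=100\}[b(y)-b(x)],\tag{23}$$

$$y^*=S^{50}F^{50},\qquad \delta=10^{-5}(3/5)^{10}p(y^*).$$

LEMMA 2.3. $[\phi_0;\mathscr A,\mathscr B](\varnothing,\varnothing)\le-\delta$.

PROOF. Let $U=[\phi_0;\mathscr B,\mathscr B]$. By Lemma 2.1(ii), $U$ is antisymmetric and $U(\varnothing,\varnothing)=0$. Backward induction in (11) gives

$$U(x,y)\le a_tg(x)+Mb(y)\,1\{t\le100\}.\tag{24}$$

We first show that

$$U(\varnothing,y)\le0\quad\text{for every prefix }y\text{ of }y^*.\tag{25}$$

For $i\le50$, the function $(x,y)\mapsto U(x,S^iy)$ solves (11) on $\mathscr B\times\mathscr Y$, where $\mathscr Y=\{y:S^iy\in\mathscr B\}\supseteq\mathscr B$. Its function φ is

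$$q_{t+i}[g(x)-2^ig(y)]+M\,1\{t+i=100\}[2^{-i}b(y)-b(x)].$$

Replacing $2^i$ and $2^{-i}$ by 1 increases this function and makes it antisymmetric. Lemma 2.1(i) and (ii) give $U(\varnothing,S^i)\le0$.

For the remaining prefixes write $U_i=U(\varnothing,S^{50}F^i)$, and note that $Mb(S^{50}F^i)=(4/3)^i$. Since $q_t=0$ for $t\le100$, (11) and (24) give

$$U_i\le1+(4/3)^i+\tfrac35U_{i+1}\quad(i<50),\qquad U_{50}\le1+(4/3)^{50}-M.$$

Consequently

$$(3/5)^iU_i\le\sum_{l\ge0}[(3/5)^l+(4/5)^l]-(3/5)^{50}M=\tfrac{15}2-(6/5)^{50}<0.$$

This proves (25).

Next let $t>100$. By (24) and antisymmetry, $U^-(x,y\xi)\ge-a_{t+1}g(y\xi)$. Hence

$$U(x,y)\ge q_tg(x)-g(y)+\sum_{\xi:\,x\xi\in\mathscr B}p(\xi)U(x\xi,y).$$

Iterating, and using (3) and (4), we obtain

$$U(x,y)\ge a_t(1-4^{-d(x)})g(x)-5d(x)g(y).$$

Since $a_t=1$ for $t\le110$, it follows that

$$U(F^i,y^*)\ge\tfrac34\,3^{-10}-50(2/3)^{50}>10^{-5}\qquad(1\le i\le10).\tag{26}$$

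Finally put $\hat U=[\phi_0;\mathscr A,\mathscr B]$ and $V=U-\hat U$. By Lemma 2.1(i), $V\ge0$ on $\mathscr A\times\mathscr B$. Subtracting the two equations (11) therefore expresses $V$ as a sum of nonnegative terms.

At $(F^9,y^*)$ one of these terms is $\frac35U^+(F^{10},y^*)\ge\frac35\,10^{-5}$. For $1\le i\le9$, (26) gives

$$V(F^{i-1},y^*)\ge\tfrac35(U^+-\hat U^+)(F^i,y^*)\ge\tfrac35\min\{V(F^i,y^*),10^{-5}\}.$$

Thus $V(\varnothing,y^*)\ge10^{-5}(3/5)^{10}$.

If $y\xi$ is a prefix of $y^*$, then $\hat U\le U\le0$ at $(\varnothing,y\xi)$ by (25). Hence $V(\varnothing,y)\ge p(\xi)V(\varnothing,y\xi)$. Applying this along $y^*$ gives $V(\varnothing,\varnothing)\ge\delta$. This proves Lemma 2.3.

THEOREM 2.1. *There are absolute constants $K$ and $\eta_0>0$ with the following property. For each $\eta\in(0,\eta_0]$ there is $n_0$ such that, if Assumption 2.1 holds with $n\ge n_0$, then*

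$$D(\varnothing,\varnothing)\le-\delta/2\qquad\text{for all }\zeta\in[1-\beta,1].\tag{27}$$

PROOF. Restrict (10) to $\mathscr A\times\mathscr B$, and absorb into φ the terms involving states outside this set. Those in which $y\xi\notin\mathscr B$ are nonpositive. By (8), (9) and (23), the restriction of $D$ is $[\phi;\mathscr A,\mathscr B]$ for a function $\phi\le\phi_0+\psi_1+\psi_2+\psi_3$, where

$$\begin{aligned}
\psi_1&=n\kappa q_t\,b(y),\\
\psi_2&=(G-1)q_t\,g(x)+M(1-\beta)\,b(x)\,1\{t=100\},\\
\psi_3&=\frac{2c}n\,g(x)\,1\{t=100\}+\sum_{\xi:\,x\xi\notin\mathscr A}p(\xi)D^+(x\xi,y).
\end{aligned}$$

Lemmas 2.1 and 2.3 give

$$D(\varnothing,\varnothing)\le-\delta+\|\psi_1\|+\|\psi_2\|+\|\psi_3\|.\tag{28}$$

Over the words of length $i$ in $\mathscr B$, the sums of $p$, $pb$ and $pg$ are $P(\sigma>i)$, $P_{1/5}(\sigma>i)$ and $P_{4/5}(\sigma>i)$. Since $q_t=0$ for $t<K-1$, (5) and (6) give

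$$\|\psi_1\|\le C\sum_{t\ge K-1}(t+1)(t+2)\chi^t.$$

Fix $K\ge111$ so that this is at most $\delta/6$.

By (4), $E\sigma=55$ from the empty word. Since $\sum q_t=1$,

$$\|\psi_2\|\le55(G-1)+101M(1-\beta).$$

Fix $\eta_0$ so that, for $\eta\le\eta_0$, this is at most $\delta/6$ and (7) holds.

Lastly,

$$\|\psi_3\|\le\frac{202c}n+\sum_{x\text{ exit}}\ \sum_{y\in\mathscr B}p(x)p(y)D^+(x,y).$$

By Lemma 2.2(i) and (5), the terms with $|x|+|y|=t$ contribute at most $C(1+t)^3\chi^t$. This bound is summable and does not involve $n$, $T$ or ζ. By Lemma 2.2(ii), any given finite set of terms vanishes for large $n$. So $\|\psi_3\|\le\delta/6$ for $n\ge n_0(\eta)$, and (28) proves Theorem 2.1.

**3. Berry's conjecture with a random horizon.** We now return to Bernoulli arms. The constants $c$, $K$, $\eta_0$ are those of (9) and Theorem 2.1.

THEOREM 3.1. *For each $\eta\in(0,\eta_0]$ there is $n_0$ with the following property. Let $T\ge K$ be a horizon with finite mean $n\ge n_0$ such that*

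$$E(T-t\mid T>t)\le n\qquad\text{for every integer }t\ge0\text{ with }P(T>t)>0.\tag{29}$$

*Let $N$ equal 101 with probability $c/(n+c)$, and otherwise be distributed as $T$. Then there are a probability measure μ on $\{0,\frac15,\frac25,\frac45\}$ and a number $l_0>0$ such that the priors (1) with $r_0=r_0'=0$ and $l_0'=\eta$ satisfy*

$$r_0+r_0'<l_0+l_0',\qquad E(\rho\mid R)>E(\lambda\mid L),\qquad \Delta_N(R,L)<0.\tag{30}$$

*The middle inequality can be replaced by equality. In particular the theorem applies when $T$ is any sufficiently large constant.*

COROLLARY 3.1. *Under the conditions of Theorem 3.1, (30) also holds for a measure μ with a strictly positive polynomial density on $[0,1]$.*

The discount sequence of $T$ is *regular* if $\gamma_{t+1}^2\ge\gamma_t\gamma_{t+2}$ for all $t$ (Berry and Fristedt [3]). Constant and geometric horizons have this property.

COROLLARY 3.2. *Let $T$ have a regular discount sequence and a sufficiently large finite mean $n$. Then Statement B fails, for some μ, at a horizon whose distribution is within total variation distance $(K+c)/n$ of that of $T$.*

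PROOF. Condition (29) says that $\gamma_t\le na_t$. If $T$ is bounded, Theorem 2.1 therefore gives (27).

If $T$ is unbounded, then $\min(T,m)$ satisfies Assumption 2.1, with the same $n$, for all large $m$. Under any strategy the values of $g,b,z$ at the current records have expectation 1. Truncation at $m$ thus changes $J(\pi)$ by at most $(3+3n\kappa)\gamma_m$, which tends to zero uniformly in π. So (27) holds for the auxiliary problem with horizon $T$ in this case also.

For $\varepsilon>0$, let $R=\mu$ and $L_0$ be the probability measures proportional to the following masses.

| point | $0$ | $1/5$ | $2/5$ | $4/5$ |
|---|---|---|---|---|
| $R=\mu$ | $\frac52\varepsilon n\kappa\zeta$ | $5\varepsilon n\kappa\beta$ | $1$ | $\frac52\varepsilon G$ |
| $L_0$ | $0$ | $5\varepsilon n\kappa$ | $1$ | $\frac52\varepsilon$ |

By the definitions of $G$ and β, the measure $L_0$ is proportional to $1\{\lambda>0\}(1-\lambda)^\eta d\mu(\lambda)$. Hence the prior $L$ in (1), with $l_0'=\eta$, tends to $L_0$ in total variation as $l_0\downarrow0$. Neither $L$ nor $L_0$ depends on ζ.

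For a strategy π and given $(\rho,\lambda)$, let $A_\pi(\rho,\lambda)$ be the expectation of $\sum_tw_t(X_t-\frac25)$, where $X_t$ indicates success at observation $t+1$. Then $|A_\pi|\le\sum w_t<\infty$ and $A_\pi(\frac25,\frac25)=0$.

At $(\frac45,\frac25)$ only observations on the right contribute. By a change of measure, $A_\pi(\frac45,\frac25)$ is $\frac25$ times the expected sum of $w_tg(x)$ over those observations in the auxiliary problem. At $(\frac15,\frac25)$ and $(0,\frac25)$ the corresponding terms are $-\frac15w_tb(x)$ and $-\frac25w_tz(x)$. The left arm is treated in the same way. Comparing the table with (8), we get

$$\iint A_\pi\,dR\,dL_0=\varepsilon J(\pi)+O(\varepsilon^2).$$

For fixed $T$ the error is uniform in π and ζ. Since $P(N>t)=nw_t/(n+c)$, it follows that

$$\Delta_N(R,L_0)=\frac{\varepsilon n}{n+c}\,D(\varnothing,\varnothing)+O(\varepsilon^2).\tag{31}$$

The table also gives

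$$E(\rho\mid R)-E(\lambda\mid L_0)=\varepsilon[G-1-n\kappa(\beta+\zeta-1)]+O(\varepsilon^2).\tag{32}$$

The bracket in (32) is positive at $\zeta=1-\beta$. After increasing $n_0$ if necessary, it is negative at $\zeta=1$.

Choose ε small, and then $l_0>0$ small. By (27) and (31), $\Delta_N(R,L)<0$ for all $\zeta\in[1-\beta,1]$. By (32), the difference of the means is positive at the left end of this interval and negative at the right end. The choice $\zeta=1-\beta$ gives (30), and an intermediate ζ gives equal means. This proves Theorem 3.1.

For Corollary 3.1, approximate μ weakly by probability measures with strictly positive polynomial densities. The function $\lambda^{l_0}(1-\lambda)^\eta$ is continuous on $[0,1]$, so both priors converge weakly. For a bounded horizon, $\Delta_N$ is a continuous function of finitely many moments of the priors. Since $EN<\infty$, truncating $N$ changes $\Delta_N$ by an amount that is small uniformly in the priors. The strict inequalities (30) therefore persist.

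For Corollary 3.2, regularity implies that $a_t/\gamma_t=1-\gamma_{t+1}/\gamma_t$ is nondecreasing while $\gamma_t>0$. Its initial value is $1/n$, so (29) holds. From $n-t\le\gamma_t\le na_t$ we get $P(T<K)\le K/n$.

The horizon $T'=\max(T,K)$ has mean $n'\ge n$. The quantity $E(T'-t\mid T'>t)$ equals $n'-t$ for $t<K$, and is at most $n$ for $t\ge K$. So Theorem 3.1 applies to $T'$. The resulting horizon is within $K/n+c/(n'+c)$ of $T$ in total variation. This proves both corollaries.

**4. Concluding remarks.** When the means are equal in Theorem 3.1, the arm $R$ is at least as valuable to possess as the arm $L$, against any other arm, by [10, Theorem 3]. Yet when the two are offered together, $L$ must be observed first. Comparisons of value or of dispersion therefore cannot by themselves establish Statement B.

A proof of Berry's conjecture for arbitrary μ must use some property of a constant horizon that is lost when a probability $O(1/n)$ of early termination is added. No argument valid for all nonincreasing discount sequences can succeed.

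We have not used the results of [8], since the wider assertion from which the conjecture is deduced there is not correct as stated. Take μ to be Lebesgue measure and all four initial exponents zero. Corollary 3.1 of [8], with $(m_1,n_1)=(1,1)$ and $(m_2,n_2)=(0,0)$, then asserts that a Beta$(2,2)$ arm is optimal against a uniform arm. With two observations its advantage is $\frac{21}{20}-\frac{13}{12}=-\frac1{30}$.

Our examples have the following limits.

- The constants are very large, the disadvantage of the right arm is very small, and we have made no attempt to optimize either.
- The priors are not beta distributions.
- The differences $l_0-r_0$ and $l_0'-r_0'$ are small real numbers, as the formulation in [8] permits, rather than integers.
- The discount sequence of $N$ is close to a regular one but is not itself regular.

The paper therefore does not decide Statement B for beta priors, for integer differences of the exponents, or for regular discount sequences. The last class includes Berry's original conjecture.
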